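\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\per}{\operatorname{per}}
\newcommand{\nO}{\mathrm{O}}

\begin{document}

\begin{frontmatter}
\title{Lower bounds for rectangular permanents\\ in commutative semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

Let $A=(a_{ij})$ be a matrix with rows $M=\{1,\ldots,m\}$ and columns
$N=\{1,\ldots,n\}$, where $m\le n$. Each injection $\sigma\colon M\to N$ selects
one entry from every row, and the {\em permanent} adds up the resulting products:
\[
  \per A \;=\; \sum_{\sigma}\,\prod_{i\in M} a_{i\sigma(i)}\;.
\]
In a commutative semiring, where subtraction is not available, Bj\"orklund,
Husfeldt, Kaski, and Koivisto \cite{BHKK} evaluate this sum one column at a time.
If $P(I,j)$ is the permanent of the submatrix formed by the rows $I$ and the
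first $j$ columns, then
\begin{equation}\label{eq:dp}
  P(I,j)\;=\;P(I,j-1)+\sum_{i\in I}P(I\setminus\{i\},j-1)\,a_{ij}\;.
\end{equation}
This gives time $\nO(m(n-m+1)2^m)$ and, if the table is updated in place, space
$\nO(2^m)$.

This note bounds how far a straight-line program can improve on (\ref{eq:dp}).
We show that the time spent {\em per column} must be exponential in $m$. On very
wide matrices the recurrence is optimal up to a factor $\nO(m)$, and among
programs that treat all rows alike it is optimal up to a constant factor for
every shape of matrix. Its exponential table is needed as well: on very wide
matrices, space polynomial in $m$ forces superexponential time per column.

By a {\em program} we mean a sequence of additions and multiplications whose
operands are entries of $A$, the constants $0$ and $1$, or results of earlier
steps. Its {\em time} is the number of steps. A result is {\em live} from the
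step that produces it until its last use, the output remaining live to the end.
The {\em space} is the largest number of results live after any one step; the
entries of $A$ can be read at any time and are not charged. A program is
{\em row-symmetric} if the set of pairs $\{g_1,g_2\}$ of polynomials that it
multiplies is invariant under permutations of the rows. The recurrence
(\ref{eq:dp}) has this property. Logarithms are to base $2$.

\begin{thm}\label{thm:main}
Let $2\le m\le n$. A program that evaluates the $m\times n$ permanent in every
commutative semiring needs
\begin{enumerate}
\item[(i)] time $\Omega(1.7^m\,n)$;
\item[(ii)] time $\Omega(2^m\,n)$, if $n\ge n_0(m)$;
\item[(iii)] time $\Omega\big(m(n-m+1)2^m\big)$, if it is row-symmetric; and
\item[(iv)] time $\Omega\Big(\big(\frac{m}{11\log s}\big)^m\,n\Big)$, if it runs
in space $s\ge2$ and $n\ge n_1(m,s)$.
\end{enumerate}
\end{thm}

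The implied constants are absolute. The thresholds are large: our $n_0$ is triply
exponential, and $n_1$ comes from Ramsey's theorem. For $m^2\le s\le 2^m$ we
match (iv), up to a factor $2^{\nO(m)}$, in space $\nO(s)$. A program is correct
in every commutative semiring as soon as it is correct on nonnegative integer
matrices, since it then produces $\per A$ as a polynomial.

For square matrices, Jerrum and Snir \cite{JS} proved that $m(2^{m-1}-1)$
multiplications are necessary. Together with the input size this gives
$\Omega(m2^m+mn)$ in general, and we know of no earlier lower bound for
commutative semirings in which an exponential in $m$ multiplies $n$. Their method
looks only at which monomials occur, and no such method can prove (i). Indeed,
color-coding \cite{AYZ} with $m^2$ colors produces the monomials of the permanent,
with wrong coefficients, in time $\mathrm{poly}(m)(n+2^m)\log n$. (Monotone lower
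bounds that depend on the coefficients are known for other polynomials
\cite{Yehudayoff}, and lower bounds under symmetry are known for square permanents
\cite{DW}.) As for algorithms, Koutis and Williams \cite{KW} obtained bounds
similar to those of (\ref{eq:dp}), and Vassilevska and Williams \cite{VW} achieved
time $\mathrm{poly}(m,n)4^m$ in space $\mathrm{poly}(m,n)$. Recent progress
concerns other structures: square permanents take time $\nO((2-\varepsilon)^m)$
in commutative rings \cite{Curticapean} and need time $2^{\Omega(m)}$ in
noncommutative ones \cite{NC}.

We first record some facts common to all four proofs. Run the program over the
polynomial semiring $\mathbb{N}[a_{ij}]$. Simplify away the steps with a zero
operand, and delete the steps on which the output does not depend. Nothing
cancels, so for every remaining value $g$ there is a monomial $w$ such that
$\per A-wg$ has nonnegative coefficients. Hence $g$ has coefficients $0$ and $1$,
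and there is a set $R(g)\subseteq M$ such that each monomial of $g$ consists of
exactly one entry from each row in $R(g)$. We call $R(g)$ the {\em row set} of
$g$, and use the same term for real polynomials of this form. In particular, a
constant operand can only be a factor $1$, and we drop these multiplications too.
None of this increases the time or the space. The entries and the remaining steps
are called {\em gates}, and $T$ denotes the number of steps. Every entry is an
operand, so $T\ge mn/2$, which settles (i)--(iii) for bounded $m$.

A {\em parse tree} is obtained by starting at the output and following one operand
of each addition and both operands of each multiplication. The parse trees
correspond bijectively to the monomials of $\per A$, that is, to the injections.
Let $C(g)$ be the set of columns that occur in $g$. We use two facts.
\begin{enumerate}
\item[(F1)] If $g$ lies in the tree of $\sigma$, then $\sigma^{-1}(C(g))=R(g)$.
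\item[(F2)] If all gates in a set $Z$ vanish at a matrix $V$ over a commutative
ring, then $\per V$ is the sum, evaluated at $V$, of the monomials whose trees
avoid $Z$.
\end{enumerate}
For (F1), suppose $i\notin R(g)$ and $\sigma(i)\in C(g)$. Replacing the subtree at
$g$ by one that uses the column $\sigma(i)$ would give a monomial with a repeated
column. For (F2), replace the gates in $Z$ by the constant $0$; this changes no
value at $V$.

To prove (i) and (ii) we construct real matrices at which many prescribed gates
vanish while the permanent is large. The tool is the Borsuk--Ulam theorem for
products of spheres.

\begin{thm}[Fadell and Husseini \cite{FH}, Ramos \cite{Ramos}]\label{thm:bu}
Let $f_1,\ldots,f_r$ be continuous real functions on
$\mathbb{S}^{d_1}\times\cdots\times\mathbb{S}^{d_k}$, where $d_i\ge0$ and
$r=d_1+\cdots+d_k$. Suppose that $f_q$ is odd in the $i$th argument for $i\in J_q$
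and even in it for $i\notin J_q$. If the monomial $u_1^{d_1}\cdots u_k^{d_k}$ has
a nonzero coefficient in
\begin{equation}\label{eq:euler}
  \prod_{q=1}^r\,\sum_{i\in J_q}u_i\;\in\;\mathbb{F}_2[u_1,\ldots,u_k]\;,
\end{equation}
then $f_1,\ldots,f_r$ have a common zero.
\end{thm}

(The functions form a section of a sum of line bundles over a product of real
projective spaces, and the hypothesis says that the top Stiefel--Whitney class is
nonzero.) We combine this with the Binet--Minc formula \cite{Minc},
\begin{equation}\label{eq:bm}
  \per A\;=\;\sum_{\Pi}\,\prod_{B\in\Pi}(-1)^{|B|-1}(|B|-1)!\;p_B\;,\qquad
  p_B\;=\;\sum_{j\in N}\,\prod_{i\in B}a_{ij}\;,
\end{equation}
in which $\Pi$ runs over the partitions of the set of rows. Say that a set $R$
{\em splits} a set $S$ if $\emptyset\ne R\cap S\ne S$.

\begin{lem}\label{lem:key}
Let $S_1,\ldots,S_\nu$ be disjoint sets of at least two rows each, with union $S$,
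and let $X_1,\ldots,X_\nu$ be disjoint sets of columns. Consider a list of real
polynomials $f_q$ with row sets $R_q\subseteq S$, where each $R_q$ splits at least
one $S_l$. Suppose that, for each $l$, at most $r_l$ members of the list have a
row set that splits $S_l$, and $|X_l|>r_l+2^{|S_l|}$. Then there is a matrix
$V\in[-1,1]^{S\times N}$, zero outside the blocks $S_l\times X_l$, such that every
$f_q$ vanishes at $V$ and
\[
  |\per V|\;\ge\;\prod_{l=1}^{\nu}\big(|X_l|-r_l-2^{|S_l|}\big)\;.
\]
\end{lem}

The case of one block is close to Naslund's theorem on the partition rank of
diagonal tensors \cite{Naslund}. For (ii) we need two blocks at once, and we need
the entries of $V$ to be bounded.

To prove the lemma, append to the list the polynomials $p_B$ for all nonempty
proper subsets $B$ of each $S_l$. Pick a row $i_l\in S_l$ and call the other rows
of $S_l$ {\em free}. We let row $i_l$ of $V$ be the entrywise product of the free
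rows of $S_l$. Negating a free row $i\in S_l$ then also negates row $i_l$. So it
negates $f_q$ if $R_q$ contains exactly one of $i$ and $i_l$, and it preserves
$f_q$ otherwise. Let $J_q$ be the set of free rows that negate $f_q$, and note
that $J_q$ meets $S_l$ exactly when $R_q$ splits $S_l$. No $J_q$ is empty, so the
product (\ref{eq:euler}) is a nonzero polynomial. Choose any of its monomials
$\prod_i u_i^{d_i}$. At most $r_l+2^{|S_l|}$ factors involve rows of $S_l$, and so
the exponents $d_i$ of the free rows of $S_l$ sum to at most $r_l+2^{|S_l|}$.

Next we parametrize each free row $i\in S_l$ by a point
$z=(z_0,\ldots,z_{d_i})$ of $\mathbb{S}^{d_i}$, as in necklace splitting
\cite{HR,AW}. Cut $[0,|X_l|]$ into consecutive pieces of lengths
$|X_l|z_0^2,\ldots,|X_l|z_{d_i}^2$, and give each piece the sign of the
corresponding coordinate. Identify the columns in $X_l$ with the unit intervals,
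and let $v_{ij}$ be the integral of the sign over interval $j$. The row is a
continuous odd function of $z$ with entries in $[-1,1]$. As there are only $d_i$
cuts, all but at most $d_i$ of its entries in $X_l$ equal $\pm1$.
Theorem~\ref{thm:bu} now gives a matrix $V$ at which the whole list vanishes. When
(\ref{eq:bm}) is applied to the rows $S_l$ of $V$, only the partition with a
single part survives. The permanent of this block therefore has absolute value at
least
\[
  p_{S_l}(V)\;=\;\sum_{j\in X_l}\;\prod_{i\in S_l\setminus\{i_l\}}v_{ij}^2
  \;\ge\;|X_l|-r_l-2^{|S_l|}\;.
\]
Since $\per V$ is the product of the permanents of the blocks, the lemma follows.

For general $n$, we pin most rows to random columns, so that few gates remain
relevant, and apply the lemma to the other rows. Let $m\ge5$ and
$k=\lceil0.23m\rceil$, so that $2\le k\le m/2$. Fix a set $Y$ of $m-k$ columns.
Choose uniformly at random a set $S$ of $k$ rows and a bijection
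$\tau\colon M\setminus S\to Y$.

A multiplication $g_1g_2$ divides $M$ into $R_1=R(g_1)$, $R_2=R(g_2)$, and a
possibly empty remainder $R_3$. It also divides $Y$ into $Y_1=C(g_1)\cap Y$,
$Y_2=C(g_2)\cap Y$, and a remainder $Y_3$. Put $t_l=|R_l|$ and $k_l=t_l-|Y_l|$;
these numbers do not depend on the random choice. Call the multiplication
{\em compatible} if $\tau^{-1}(Y_l)=R_l\setminus S$ for $l=1,2,3$. In that case
$|R_l\cap S|=k_l$. By (F1), if $\sigma$ extends $\tau$, then all multiplications
in its tree are compatible. Call the multiplication {\em good} if $0\le k_l<k$ for
all $l$ and, in addition,
\begin{enumerate}
\item[(a)] $t_l\le m/2$ for all $l$, or
\item[(b)] $k_l=0$ and $t_l\ge m/2$ for some $l$.
\end{enumerate}

The tree of every extension of $\tau$ contains a good multiplication. To find one,
contract the additions and view the result as an undirected tree with leaves $M$.
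The branches at a multiplication have leaf sets $R_1,R_2,R_3$. Start at the lowest
multiplication whose row set has more than $m/2$ elements; it satisfies (a). As
long as $S$ lies within one branch, step into that branch. Since $|S|\ge2$, we
arrive at another multiplication. After each step the branch behind us misses $S$
and has at least $m/2$ leaves. Hence the walk never turns back, and it stops at a
good multiplication.

On the other hand, a good multiplication is rarely compatible. Of the $m!/k!$
pairs $(S,\tau)$, exactly $\prod_l t_l!/k_l!$ make it so. In case (a) the
probability is thus
\[
  \binom{k}{k_1,k_2,k_3}\Big/\binom{m}{t_1,t_2,t_3}
  \;\le\;(m+1)^2\prod_{l}(t_l/m)^{t_l-k_l}\;\le\;(m+1)^2\,2^{k-m}\;.
\]
Here we used that $\binom{k}{k_1,k_2,k_3}\prod_l(t_l/m)^{k_l}\le1$, and that
$\binom{m}{t_1,t_2,t_3}\prod_l(t_l/m)^{t_l}$ is the largest of the at most
$(m+1)^2$ terms in the expansion of $(\sum_l t_l/m)^m=1$. In case (b) we have
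$m/2\le t_l=|Y_l|\le m-k$, and compatibility requires $\tau^{-1}(Y_l)=R_l$. This
has probability $1/\binom{m}{t_l}\le1/\binom{m}{k}$. Let $\rho$ be the larger of
the two bounds. The binary entropy of $0.23$ exceeds $0.77$, and $2^{0.77}>1.705$,
so $\rho=\nO(1.7^{-m})$.

Now fix $(S,\tau)$ so that at most $\rho T$ good multiplications are compatible.
For each of them at least two of $R_1,R_2,R_3$ meet $S$, so it has an operand
whose row set splits $S$. Let $Z$ contain one such operand for each. For
$i\notin S$, set $a_{i\tau(i)}=1$ and the rest of row $i$ to zero. Suppose that
$n-m+k>\rho T+2^k$. Then Lemma~\ref{lem:key}, with the single block
$S\times(N\setminus Y)$, completes these rows to a matrix with nonzero permanent
at which $Z$ vanishes. But the monomials of injections that do not extend $\tau$
are zero at this matrix, and the trees of all others meet $Z$, contradicting (F2).
Hence $n\le\rho T+2^k+m$. Setting $n-m$ columns to zero, we also have
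$T\ge m2^{m-2}$ by \cite{JS}, and so $2^k+m\le m2^k\le\rho T$. Thus
$T\ge n/(2\rho)$, which is Theorem~\ref{thm:main}(i).

For very wide matrices we can reach the base $2$. The plan is to block all but
$\nO(n^{3/2})$ parse trees with a small set of gates, and then to use two blocks
to make the permanent of order $n^2$. Fix $m\ge4$. We may assume $T\le2^mn$, so
the number of gates is $G\le2^{m+1}n$. Call a gate {\em proper} if its row set is
not $M$. We claim that, for large $n$,
\begin{enumerate}
\item[(F3)] there is a set $Z$ of at most $n/10$ proper gates such that at most
$G\sqrt n$ parse trees avoid $Z$.
\end{enumerate}
The proof adapts Valiant's depth reduction \cite{Valiant}. The program may be
deep, so we let the number of monomials play the role of depth.

Label a gate $g$ that has $\#g$ monomials by $|R(g)|+\lfloor\log\#g\rfloor$. Since
$\#g\le n^m$, the labels are $L$-bit numbers, where $L$ is defined by
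$2m\log n<2^L\le4m\log n$. The label does not decrease along an arc from an
operand to a step; call the arc {\em flat} if the label stays the same. No flat
arc enters a multiplication. At most one enters an addition, because the smaller
operand supplies at most half of the monomials. So each gate is the end of a
unique maximal path of flat arcs, whose length we call its {\em height}.

Put $h=40\cdot2^m$ and $\beta=\lceil\log(8m^2h)\rceil$, and let $n$ be so large
that $L\ge2h\beta$. Choose the residue modulo $h$ that is least frequent among the
heights, and put the proper gates with that residue into $Z$. Next, classify the
arcs that are not flat by the most significant bit in which the labels of their
ends differ. Choose the $\beta$ bit positions with the smallest classes, and put
into $Z$ every proper gate that is the tail of an arc in one of these classes.
Then $|Z|\le G/h+2G\beta/L\le n/10$.

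Consider a directed path of proper gates outside $Z$. The height grows by one
along a flat arc, so each run of equal labels has fewer than $h$ gates. Along any
other arc of the path, the label still increases strictly when the $\beta$ chosen
bits are deleted, so there are at most $2^{L-\beta}$ runs. Hence the path has at
most $D=h2^{L-\beta}\le(\log n)/(2m)$ gates. In a parse tree, all gates below the
topmost multiplication are proper. The monomial, and with it the tree, is
determined by this multiplication and the $m$ paths from it to the leaves. If the
tree avoids $Z$, each of these paths has at most $D$ arcs, and from a given gate
at most $2^D$ such paths lead to entries. So at most $G\,2^{Dm}\le G\sqrt n$ trees
avoid $Z$, proving (F3).

Let $\mu(S)$ be the number of multiplications with row set $S$. Partition $M$ into
sets $S_1$ and $S_2$ of at least two rows each, and suppose that
$\mu(S_1)+\mu(S_2)\le n/2$. Choose disjoint sets of columns $X_1,X_2$ with
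$|X_l|=\mu(S_l)+\lfloor n/4\rfloor$. Form a list that consists of one operand of
each multiplication with row set $S_1$ or $S_2$, and of all gates in $Z$ whose row
set is neither $S_1$ nor $S_2$. The row set of every member splits $S_1$ or $S_2$,
and it splits $S_l$ for at most $\mu(S_l)+n/10$ members. For large $n$,
Lemma~\ref{lem:key} gives a matrix $V$ with entries in $[-1,1]$ at which the list
vanishes and
\[
  |\per V|\;\ge\;\big(\lfloor n/4\rfloor-n/10-2^m\big)^2\;\ge\;n^2/100\;.
\]
Since $|S_l|\ge2$, every gate with row set $S_l$ is a sum of multiplications with
row set $S_l$, and so it vanishes at $V$ too. Thus all of $Z$ vanishes, and (F2)
and (F3) give $|\per V|\le2^{m+1}n^{3/2}$. For large $n$ this is a contradiction.
Hence $\mu(S_1)+\mu(S_2)>n/2$ for each of the $2^{m-1}-m-1$ unordered partitions.
Summing over them yields Theorem~\ref{thm:main}(ii). The strongest requirement on
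$n$ was $L\ge2h\beta$, so we may take $\log\log n_0=\nO(m2^m)$.

For row-symmetric programs we can also recover the factor $m$, at every width.
Here we count orbits of multiplications by the singular-locus method of Kumar
\cite{Kumar} and Chatterjee et al.\ \cite{CKSV}. Let $m\ge3$, and define
$t_1,t_2,t_3$ for a multiplication as before, with $t_1\ge t_2$. For
$1\le k\le(m-1)/2$, say that the multiplication {\em crosses} $k$ if
$t_1\le k<t_1+t_2$. Every parse tree contains such a multiplication, namely any
lowest gate with more than $k$ rows. By (F2), applied in a quotient ring, $\per A$
lies in the ideal generated by the products $g_1g_2$ that cross $k$.

Suppose that the corresponding pairs $\{g_1,g_2\}$ belong to $r$ orbits under row
permutations. Substitute $a_{ij}=x_j$. Pairs in the same orbit become equal, and
$\per A$ becomes $m!$ times the elementary symmetric polynomial $E_m(x)$. We are
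left with at most $2r$ operands, all forms of positive degree. Their common zero
set in $\mathbb{C}^n$ has dimension at least $n-2r$, and by the product rule the
gradient of $E_m$ vanishes on it.

However, for $n\ge m$ the gradient of $E_m$ vanishes only at points with at most
$m-2$ nonzero coordinates. This is known (see \cite{CKSV}) and follows by
induction on $m$. For $m=1$ the gradient has no zeros. For $m\ge2$, write
$x^{(j)}$ for $x$ with $x_j$ deleted, and suppose $E_{m-1}(x^{(j)})=0$ for all
$j$. Summing over $j$ gives $E_{m-1}(x)=0$, whence $x_jE_{m-2}(x^{(j)})=0$ for all
$j$. So the nonzero coordinates of $x$ form a zero of the gradient of $E_{m-1}$,
and by induction there cannot be $m-1$ or more of them. We conclude that
$r\ge(n-m+2)/2$ for every $k$.

It remains to weigh the orbits. The original program multiplies all members of
each of these orbits, and an orbit has at least $\frac12\binom{m}{t_1,t_2,t_3}$
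members. Suppose it crosses $k=t_1+u$. Then $u+1\le t_2$, and also
$t_3\ge2k+1-2t_1\ge u+1$. Therefore $\binom{m-t_1}{u+1}\le\binom{m-t_1}{t_2}$, and
\[
  m\binom{m-1}{k}
  \;=\;\frac{k+1}{\binom{k+1}{u+1}}\binom{m}{t_1}\binom{m-t_1}{u+1}
  \;\le\;\frac{k+1}{\binom{k+1}{u+1}}\binom{m}{t_1,t_2,t_3}\;.
\]
The fraction equals $1$ for $u=0$. For $1\le u<t_2$ we have $2\le u+1\le k-1$, so
it is at most $2/k\le2/t_1$. Hence the fractions sum to at most $3$, and the size
of the orbit is at least one sixth of the sum of $m\binom{m-1}{k}$ over the values
$k$ that it crosses. The number of multiplications is thus at least
\[
  \frac{n-m+2}{12}\sum_{1\le k\le(m-1)/2}m\binom{m-1}{k}
  \;\ge\;\frac{m\,(n-m+2)\,(2^{m-2}-1)}{12}\;,
\]
which proves Theorem~\ref{thm:main}(iii).

We turn to programs with space $s$. We show that such a program must in effect
sweep over the columns many times, since one sweep can serve only a few of the
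orders in which the rows may appear. Say that a family of subsets of $M$
{\em supports} an ordering $\pi_1,\ldots,\pi_m$ of $M$ if it contains the prefixes
$I_k=\{\pi_1,\ldots,\pi_k\}$ for $0<k<m$. Put $b=\lceil\log s\rceil$. A family of
at most $s$ sets supports at most $(2b)^m$ orderings: there are at most
$s^{m/b}\le2^m$ choices for $I_b,I_{2b},\ldots$, and at most $b^m$ ways to order
the rows between them.

A step {\em reads} a column if one of its operands is an entry of that column. Let
$K=m!/(2b)^m\ge(m/(11\log s))^m$. We prove that the number of columns read by fewer
than $K$ steps is bounded in terms of $m$ and $s$. As a step reads at most two
columns, this gives $T\ge Kn/4$ for $n\ge n_1(m,s)$.

Suppose then that $X$ is a sufficiently large set of such columns. We pass to a
subset of $X$ several times, always keeping it as large as we need. By the
pigeonhole principle, we may assume that every $x\in X$ is read by the same number
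$c<K$ of steps, at times $\theta_1(x)<\cdots<\theta_c(x)$, and that the family
$\mathcal{F}_q$ of row sets of the results live after step $\theta_q(x)$ does not
depend on $x$. By Ramsey's theorem, we may assume that each $\theta_q$ is strictly
monotone on $X$; it cannot be constant on three columns.

For an ordering $\pi$ and columns $x_1<\cdots<x_m$ in $X$, consider the tree of
the injection $\pi_i\mapsto x_i$. A row is {\em consumed} at the step that is the
parent of its leaf. The {\em front} at time $\theta$ consists of the steps of the
tree that have been executed by then, but whose parent, if any, has not. These
results are live, and their row sets partition the set of rows consumed by time
$\theta$. By Ramsey's theorem again, we may assume the following for every $\pi$.
First, row $\pi_1$ is consumed at time $\theta_q(x_1)$, where $q$ depends only on
$\pi$. Second, for $0\le k<m$, the family $\Phi_k$ of row sets in the front at
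time $\theta_q(z)$ is the same for all choices of
\[
  x_1<\cdots<x_k<z<x_{k+1}<\cdots<x_m \quad\text{in } X\;.
\]
Note that $\Phi_k\subseteq\mathcal{F}_q$. We now fix $\pi$ and determine $\Phi_k$.

We claim that no $R\in\Phi_k$ contains exactly one of $\pi_i$ and $\pi_{i+1}$ for
any $i\ne k$. Suppose otherwise. Fix $z$ and the other columns so that
$(x_i,x_{i+1})$ can be any pair $y<y'$ from a set of $2^s+1$ columns. Let
$g(y,y')$ be the member of the front with row set $R$; it is one of the at most
$s$ results live after step $\theta_q(z)$. Associate with each $y$ the set
$\{g(y,y''):y''>y\}$. Two columns $y<y'$ get the same set, and so
$g(y,y')=g(y',y'')$ for some $y''>y'$. Call this gate $g$. By (F1), the first tree
shows that $y'\in C(g)$ if and only if $\pi_{i+1}\in R$, and the second shows that
$y'\in C(g)$ if and only if $\pi_i\in R$. This contradiction proves the claim.
Thus $\Phi_0\subseteq\{M\}$, and $\Phi_k\subseteq\{I_k,M\setminus I_k,M\}$ for
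$0<k<m$.

Let $0<k<m$, and take one more column $z_0<x_1$ from $X$. The families $\Phi_0$
and $\Phi_k$ tell which rows have been consumed by the times $\theta_q(z_0)$ and
$\theta_q(z)$. Row $\pi_1$ is consumed between these times. Row $\pi_m$, in
contrast, has the same status at both. For if not, we could fix
$x_{k+1},\ldots,x_m$ and choose $c+1$ groups $z_0<x_1<\cdots<x_k<z$, one after
another, and the column $x_m$ would be read in each of $c+1$ disjoint intervals of
time.

If $\theta_q$ is increasing, then $\pi_1$ is not consumed by time $\theta_q(z_0)$,
so $\Phi_0$ is empty. At time $\theta_q(z)$, therefore, $\pi_1$ is consumed and
$\pi_m$ is not, which means $\Phi_k=\{I_k\}$. If $\theta_q$ is decreasing, then
$\Phi_0=\{M\}$. At time $\theta_q(z)$, therefore, $\pi_m$ is consumed and $\pi_1$
is not, which means $\Phi_k=\{M\setminus I_k\}$. So $\mathcal{F}_q$ supports $\pi$
or its reverse, according to the direction of $\theta_q$. Counting the orderings
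gives $m!\le c\,(2b)^m$, contrary to $c<K$. This completes the proof of
Theorem~\ref{thm:main}(iv).

The matching algorithm is the bucket scheme of Koivisto and Parviainen \cite{KP};
see \cite{ANW,DK} for recent work on small families that support many orderings.
Let $m^2\le s\le2^m$, and now put $b=\lfloor\frac12\log s\rfloor$. Given an
injection, sort the rows by their columns and cut the sequence into groups of $b$
rows, the last possibly smaller. There are $2^{\nO(m)}(m/b)^m$ possible sequences
of groups. To sum over the injections with a given sequence, restrict
(\ref{eq:dp}) to the sets $I$ that consist of some initial groups and a subset of
the next one. There are at most $m2^b\le s$ such sets. Taking the sequences one
at a time, we use space $\nO(s)$ and time $2^{\nO(m)}(m/\log s)^m\,n$.

We close by comparing these bounds with what subtraction allows. In commutative
rings, the transposed Ryser formula of \cite{BHKK} can be evaluated in time
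$\nO(m2^mn)$ and space $\nO(m)$ by recomputing the column sums, so (iv) fails
there. So do (i) and (ii), already over fields. The sums $p_B$ in (\ref{eq:bm})
are the entries of the product of a $2^{\lceil m/2\rceil}\times n$ matrix and an
$n\times2^{\lfloor m/2\rfloor}$ matrix. For $n\ge2^m$, fast matrix multiplication
\cite{CW} computes them in time $\nO(1.62^mn)$, which absorbs the $\nO(3^m)$ steps
needed to sum over the partitions \cite{KT}. For semirings, two gaps remain: we do
not know whether (ii) holds for all $n$, or whether the factor $m$ in (iii) is
needed without symmetry.

\end{document}
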